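\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\vol}{\operatorname{vol}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\begin{document}
\title{Compressed sensing matrices from Euler Squares: The sharp exponent of nonnegative recovery and applications}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Binary sensing matrices built from Euler Squares have $k$ ones per column and coherence $1/k$, which certifies the recovery of about $k/2$ nonzero entries. We determine, up to logarithmic factors, how many nonnegative entries are actually recovered. We treat the matrices formed by the arithmetic progressions in an Euler Square, and their analogues in every dimension $d\ge2$, which have the same column weight and coherence. Linear programming recovers every nonnegative signal with $c_dk^d$ nonzero entries, and fails on a signal with $k^d(\log k)^{O(1)}$ nonzero entries. The exponent was previously known only to lie between $2$ and $d+1$. The guarantee comes from a $2$-adic argument. The matching null vectors are constructed with H\"ormander's $L^2$ estimate and a self-concordant barrier. As an application, $s^{1/d}$ is, up to logarithmic factors, the least $k$ for which every balanced set of $k$ rational X-rays determines every distribution with $s$ atoms in $\R^d$.
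\end{abstract}

\begin{IEEEkeywords}
Compressed Sensing, Binary sensing matrices, Euler Squares, Nonnegative recovery, Discrete tomography.
\end{IEEEkeywords}

\section{Introduction}
Compressed Sensing (CS) recovers a sparse vector from few linear measurements by solving a linear program. For a deterministic matrix, success is usually certified through the coherence. This certificate is easy to compute, but it stops at the square root of the row size, and it does not say where recovery really fails.

Naidu, Jampana and Sastry \cite{NJS} turned an Euler Square of index $n,k$ into a binary matrix of size $nk\times n^2$ with coherence $1/k$. They proved a guarantee of order $k$, observed good performance in simulations, and applied the matrices to medical images. Images are nonnegative, and the measurements of an Euler Square matrix are sums along lines, that is, discrete X-rays. This suggests asking for the largest sparsity at which such a matrix recovers \emph{all} nonnegative signals.

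We answer this question up to logarithmic factors. The matrices that we treat consist of the columns of the Euler Square matrix in which no reduction modulo $n$ takes place. We also treat their analogues in dimension $d$. The contributions are as follows:
\begin{itemize}
\item Recovery fails at sparsity $k^d(\log k)^{O(1)}$. Counting unknowns gives failure only at $k^{d+1}$. This is the main result, and it is new for every $d$, including the case $d=2$ of Euler Squares.
\item Recovery succeeds up to sparsity $c_dk^d$, for these matrices and for every balanced set of $k$ rational directions. This extends a recent quadratic bound \cite{quad}, and it is new for $d\ge3$.
\end{itemize}
For the full cyclic Euler Square of prime order $n$, the failure bound holds for all $n$, while the guarantee is proved only for $n$ very large compared with $k$.

The same question is classical in tomography. R\'enyi \cite{Renyi} and Heppes \cite{Heppes} showed that $s+1$ projections determine a distribution with $s$ atoms, and regular polygons show that this is optimal for arbitrary directions in the plane. Our two bounds give the correct exponent for rational directions.

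The paper has six sections. Section \ref{sec:2} recalls the criterion for nonnegative recovery and the earlier work. Section \ref{sec:3} defines the matrices and proves both bounds. A comparison with known results follows in Section \ref{sec:4}, the application to tomography in Section \ref{sec:5}, and concluding remarks in Section \ref{sec:6}.

\section{Nonnegative recovery from linear measurements}\label{sec:2}
Let $\Phi$ be a binary $m\times M$ matrix with $k$ ones in each column. A signal $u\ge0$ is estimated from $\Phi u$ by
\[
P_+:\ \min_v\|v\|_1\quad\text{subject to}\quad \Phi v=\Phi u,\ v\ge0 .
\]
The \emph{recovery order} $\sigma(\Phi)$ is the largest $s$ such that every $s$-sparse $u\ge0$ is the unique solution of its problem $P_+$. We set $\sigma(\Phi)=\infty$ if $\Phi$ is injective.

\subsection{On uniqueness in the $P_+$ problem}
The following criterion is standard (see, for example, \cite{DT}).

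\begin{lemma}\label{lem:null}
The least number of negative entries in a nonzero null vector of $\Phi$ is $\sigma(\Phi)+1$.
\end{lemma}
\begin{proof}
All feasible $v$ have the same $l_1$ norm, so $u$ is recovered exactly when it is the only feasible point. If $v\ne u$ is feasible, the null vector $v-u$ is negative only within the support of $u$. Conversely, if $f\ne0$ is a null vector and $u$ is its negative part, then $u+f$ is feasible.
\end{proof}

Let $K\subset\Z^d$ be a set of $k$ pairwise nonparallel nonzero vectors. A \emph{ghost} for $K$ is a nonzero, finitely supported $f:\R^d\to\R$ whose sum over every line parallel to a vector of $K$ is zero. We call $K$ \emph{balanced} if every linear subspace of dimension $r$ contains at most $rk/d$ of its vectors. This is automatic when $d=2$ and $k\ge2$. It also holds when $k\ge d$ and the directions are in general position.

\subsection{Existing results}
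Coherence guarantees, such as those in \cite{DeVore,NJS}, give sparsity $O(\sqrt m)$. This barrier has been passed by matrices designed for the purpose, using the restricted isometry property \cite{BDFKK,KM} or lossless expanders \cite{GUV,BGIKS}. These results do not apply to a prescribed set of line sums.

Ghosts have been studied in discrete tomography, mostly with values $\pm1$ (see \cite{AG}). For generic real directions such ghosts are superpolynomially large \cite{MPS}. For suitable short lattice directions, Alpers and Larman \cite{AL} found ghosts with $O(k^{d+1+\varepsilon})$ points. The lower bounds for lattice directions remained linear in $k$ until the preprint \cite{quad} proved a bound of order $k^2$, by applying a $2$-adic rank estimate to moments. Valuations had been used earlier in this field by Gardner and Gritzmann \cite{GG}.

Section \ref{sub:lower} shares the strategy of \cite{quad}, and we claim no novelty for its planar case. Two ideas in Section \ref{sub:upper} come from elsewhere. Products of binomials were bounded through nonnegative cosine polynomials by Atkinson \cite{Atkinson} and Odlyzko \cite{Odlyzko}. Forcing zeros by a singular weight in the $\bar\partial$ equation is the method of H\"ormander and Bombieri \cite{Hormander,Bombieri}.

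\section{The recovery order of Euler Square matrices}\label{sec:3}

\subsection{Euler Squares and their higher dimensional analogues}\label{sub:def}
For a prime $n>k\ge2$, the cyclic Euler Square \cite{MacNeish} assigns, after a relabelling of the cells, the $k$-ad
\[
(x,\ x+y,\ \ldots,\ x+(k-1)y)\bmod n
\]
to the cell $(x,y)$. Its matrix $E(n,k)$ has one column for each cell and one row for each pair of a position and a symbol. An entry is $1$ if the $k$-ad has that symbol at that position \cite{NJS}.

Now let $d,H\ge2$ and $n\ge H$ be arbitrary integers, and put $k=H^{d-1}$. To $(x,y)\in\Z^{d-1}\times\Z$ assign the $k$-ad
\[
(x+ya)_{a\in\{0,\ldots,H-1\}^{d-1}} .
\]
Keep the cells all of whose symbols lie in $\{0,\ldots,n-1\}^{d-1}$, and let $\Phi_d(n,k)$ be the resulting matrix. Thus $\Phi_2(n,k)$ is a column submatrix of $E(n,k)$ when $n>k$ is prime.

Two different cells agree in at most one position, so the coherence of $\Phi_d(n,k)$ is at most $1/k$. The row size is $m=kn^{d-1}$, and the column size is $M=\Theta(n^d/H)$. The nonzero null vectors are the ghosts, supported on the retained cells, for
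\[
K_H=\{(-a,1):\ a\in\{0,\ldots,H-1\}^{d-1}\}.
\]
This set is balanced, because a subspace of dimension $r\ge1$ contains at most $H^{r-1}\le 2^{r-d}k\le rk/d$ of its vectors.

\subsection{Recovery guarantee via moments}\label{sub:lower}
In this subsection $|\cdot|_2$ is a fixed extension to $\R$ of the $2$-adic absolute value, and $\mathcal O$ is the ring of rationals with odd denominator. Given a basis of $\mathbb Q^d$, scale each $w\in K$ so that its coordinates satisfy $\max_i|w_i|_2=1$. The \emph{type} of $w$ is the largest $i$ with $|w_i|_2=1$. Let $\kappa_i$ be the number of vectors of type $i$.

\begin{lemma}\label{lem:basis}
If $K$ is balanced, there is a basis for which $\kappa_i\ge k/(2^d-1)$ for all $i$.
\end{lemma}
\begin{proof}
Let $L$ be the $\mathcal O$-span of a basis of $\mathbb Q^d$. Write $v(L)$ for the $2$-adic valuation of the determinant of the basis, and $v_L(w)=\max\{t:w\in2^tL\}$. Put
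\[
\mathcal E(L)=\frac kd\,v(L)+\sum_{w\in K}v_L(w).
\]
Order $K$ by decreasing $v_L$ and extract a basis $w^1,\ldots,w^d$ greedily. By balance, at most $(i-1)k/d$ vectors precede $w^i$. Hence $\mathcal E(L)\le\frac kd(v(L)+\sum_iv_L(w^i))$, which is at most $k/d$ times the valuation of $\det(w^1,\ldots,w^d)$. So $\mathcal E$ is bounded above. Its values lie in $\frac1d\Z$, and we choose $L$ to maximize it.

Reduce the vectors $2^{-v_L(w)}w$ modulo $2L$. Suppose a subspace of $L/2L$ of dimension $r$ contains $N$ of the reductions. Replacing $L$ by the preimage of that subspace changes $\mathcal E$ by
\[
(d-r)k/d-(k-N)=N-rk/d .
\]
Thus $N\le rk/d$.

Build a flag $0=V_0\subset\cdots\subset V_d=L/2L$ as follows. Put $r=d-i+1$. At least $rk/d$ reductions lie outside $V_{i-1}$, and there are $2^r-1$ choices of $V_i$. One choice gains at least $rk/(d(2^r-1))\ge k/(2^d-1)$ reductions. Lift a basis adapted to this flag to $L$.
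\end{proof}

We now use the coordinates of such a basis. For a ghost $f$, put $\mu_\alpha=\sum_xf(x)x^\alpha$. Let $j$ be the least degree $|\alpha|$ of a nonzero moment.

\begin{lemma}\label{lem:moment}
We have $j\ge k$. There is an $\alpha$ with $|\alpha|=j$ such that the monomials $x^\beta$ with $\beta\le\alpha$ (coordinatewise) are linearly independent on the support of $f$, and
\[
\alpha_i\ge\kappa_i-2d\log_2N,\qquad N=\prod_l(\alpha_l+1).
\]
\end{lemma}
\begin{proof}
The function $\sum_xf(x)e^{x\cdot u}$ vanishes on each hyperplane $w\cdot u=0$, $w\in K$. So does its lowest homogeneous part, and therefore
\[
F(u):=\sum_{|\alpha|=j}\frac{\mu_\alpha}{\alpha!}u^\alpha=G(u)\prod_{w\in K}(w\cdot u)
\]
for a polynomial $G\ne0$. In particular $j\ge k$.

Call $\rho\in\R^d$ admissible if $0<\rho_1<\cdots<\rho_d<2\rho_1$. The Gauss norm $\|\sum c_\alpha u^\alpha\|_\rho=\max|c_\alpha|_2\,\rho^\alpha$ is multiplicative. For admissible $\rho$ and $w$ of type $i$, the term $w_iu_i$ is strictly the largest term of $w\cdot u$. Hence $\|F-cu^\kappa G\|_\rho<\|F\|_\rho$ for a constant $c$. Every exponent at which $\|F\|_\rho$ is attained is therefore coordinatewise at least $\kappa$.

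Take $\rho$ close to $(2^{1/d},2^{2/d},\ldots,2)$ such that $|\mu_\alpha|_2\,\rho^\alpha$ has a unique maximizer $\alpha$ among the exponents of degree $j$. Fix $i$, and obtain $\rho'$ by multiplying $\rho_i$ by $2^{-1/(2d)}$. Then $\rho'$ is admissible. Let $\alpha'$ attain $\|F\|_{\rho'}$. The maximal properties of $\alpha$ and $\alpha'$ give
\[
2^{(\alpha'_i-\alpha_i)/(2d)}\le|\alpha!|_2/|\alpha'!|_2 .
\]
Legendre's formula reads $|a!|_2=2^{S(a)-a}$, where $S(a)$ is the binary digit sum, and $2^{S(a)}\le a+1$. Since $|\alpha|=|\alpha'|$, the right side above is at most $N$. As $\alpha'_i\ge\kappa_i$, the bound on $\alpha_i$ follows.

Suppose a nonzero polynomial $\sum_{\beta\le\alpha}c_\beta x^\beta$ of degree $e$ vanishes on the support of $f$. Choose $\beta$ of degree $e$ maximizing $|c_\beta|_2\,\rho^{-\beta}$. Multiply the polynomial by $f(x)x^{\alpha-\beta}$ and sum over $x$. The moments of degree less than $j$ vanish, so
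\[
\sum_{|\beta'|=e}c_{\beta'}\,\mu_{\alpha-\beta+\beta'}=0 .
\]
For $\beta'\ne\beta$ we have $|\mu_{\alpha-\beta+\beta'}|_2<|\mu_\alpha|_2\,\rho^{\beta-\beta'}$. Thus the term $\beta'=\beta$ is strictly larger than all the others, contradicting the ultrametric inequality.
\end{proof}

\begin{theorem}\label{thm:lower}
Fix $d\ge2$. Every ghost for a balanced set of $k$ vectors of $\Z^d$ has at least $(\frac12-o(1))(k/(2^d-1))^d$ negative entries.
\end{theorem}
\begin{proof}
Let $V$ be the span of the $x^\beta$ with $\beta\le\alpha$ and $|\beta|<j/2$. At most $N/\max_i\alpha_i\le dN/k$ of the exponents $\beta\le\alpha$ have degree exactly $j/2$. By the symmetry $\beta\mapsto\alpha-\beta$, we get $\dim V\ge(1-d/k)N/2$.

If $f$ had fewer than $\dim V$ negative entries, some nonzero $R\in V$ would vanish at all of them. Since $\deg R^2<j$, we have $\sum_x f(x)R(x)^2=0$. Then $R$ would vanish on the whole support, contrary to Lemma \ref{lem:moment}.

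Finally, either $N\ge k^d$, or $\alpha_i\ge\kappa_i-2d^2\log_2k$ for all $i$. In both cases the number of negative entries is at least
\begin{equation}\label{eq:kappa}
(\tfrac12-o(1))\,\kappa_1\cdots\kappa_d ,
\end{equation}
and Lemma \ref{lem:basis} completes the proof.
\end{proof}

\subsection{Construction of null vectors with few negative entries}\label{sub:upper}
Let $H_1,\ldots,H_d$ be positive integers, and put
\[
B=\{w\in\Z^d:|w_i|\le H_i\},\quad b=H_1\cdots H_d,\quad\ell=\log b .
\]
We construct one ghost for all directions in $B$, with about $b^{d+1}$ positive entries and about $b^d$ negative entries.

The idea is the following. If $\Lambda$ is a sublattice of prime index $p$, the pattern $1-p\mathbf 1_\Lambda$ has mean zero along every direction outside $\Lambda$, and it is negative on only a fraction $1/p$ of the points. We cut the pattern off by Gaussian windows inside a convex body, and correct each piece so that its line sums vanish exactly. Near the boundary the windows are short, so $p$ must be small there, but the boundary layers contain few points. The main task is to keep the corrections smaller than the positive part at every depth.

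Put $\gamma=C_0\ell^d$, where $C_0=C_0(d)$ is a large constant chosen in Lemma \ref{lem:packet}, and assume that $b$ is large in terms of $d$ and $C_0$. The constants implied by $\lesssim$ and $O(\cdot)$ depend on $d$, but not on $C_0$. Points of $(\C^*)^d$ are written $z=e^{t+i\omega}$ coordinatewise, with $t\in\R^d$ and $\omega\in(\R/2\pi\Z)^d$, and $z^w=\prod_i z_i^{w_i}$. We use two known results.

\begin{proposition}[{\cite[Theorem 4.4.2]{Hormander}}]\label{prop:H}
Let $\Psi$ be plurisubharmonic on a pseudoconvex open subset of $\C^d$. If $g$ is a $\bar\partial$-closed $(0,1)$-form with $\int|g|^2e^{-\Psi}<\infty$, there is a solution of $\bar\partial v=g$ with
\[
\int|v|^2e^{-\Psi}(1+|z|^2)^{-2}\le\int|g|^2e^{-\Psi},
\]
where the integrals are with respect to Lebesgue measure.
\end{proposition}

\begin{proposition}[{\cite[Theorem 2.5.1]{NN}, \cite[Sections 4.1--4.2]{Nesterov}}]\label{prop:NN}
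There is $\nu=\nu(d)\ge1$ such that the interior of every convex body $Z\subset\R^d$ carries a $C^3$ function $\psi$ with the following properties. It has positive definite Hessian and tends to $\infty$ at the boundary. With $\|u\|_x^2=u^T\nabla^2\psi(x)u$, for all interior points $x,x'$:
\begin{enumerate}
\item If $\|u\|_x\le\frac12$, then $x+u$ is interior and $\psi(x+u)\le\psi(x)+\nabla\psi(x)\cdot u+\|u\|_x^2$.
\item $\nabla\psi(x)\cdot(x'-x)\le\nu$.
\item $(\nabla\psi(x')-\nabla\psi(x))\cdot(x'-x)\ge \varrho^2/(1+\varrho)$, where $\varrho=\|x'-x\|_x$.
\end{enumerate}
\end{proposition}

Apply 3) to $x$ and the midpoint of $x,x'$, and apply 2) at that midpoint. This gives $\varrho^2/(2+\varrho)\le2\nu+\nabla\psi(x)\cdot(x-x')$, and hence
\begin{equation}\label{eq:cap}
\|x'-x\|_x\le2\nu+2+\nabla\psi(x)\cdot(x-x')\quad(x'\in Z).
\end{equation}

\subsubsection{A singular weight}
Let $r=\lceil10\ell\rceil$, and let
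\[
B_1=\{w\in\Z^d:|w_i|\le8drH_i\},\qquad B_2=B_1+B_1 .
\]
Then $b\le|B_1|\le|B_2|\lesssim\ell^db$. Let $Q(\omega)=\sum_wq_we^{i\omega\cdot w}$ be the $2r$-th power of the Dirichlet kernel of the box $|w_i|\le4dH_i$, scaled so that $q_0=2$. Then $Q\ge0$ and $0\le q_w=q_{-w}\le2$, and $q_w=0$ outside $B_1$.

Put $\mathcal T=\{\omega:|\omega_i|\le1/(dH_i)\text{ for all }i\}$. Outside $\mathcal T$ the modulus of the Dirichlet kernel is at most $\pi/8$ times its maximum. Therefore
\begin{equation}\label{eq:tail}
Q(\omega)\le2|B_1|4^{-r}\le b^{-10}\qquad(\omega\notin\mathcal T).
\end{equation}
For $w\in B$ and $\omega\in\mathcal T$ we have $\cos(\omega\cdot w)\ge\cos1>0.54$. Since $Q$ has mean $2$, it follows that $q_w\ge1$ for $w\in B$.

For $j\ge1$, the Fourier transform of the Cauchy density gives
\begin{align}
Q_j(t,\omega)&:=\sum_wq_we^{-j|t\cdot w|}e^{i\omega\cdot w}\notag\\
&=\frac1\pi\int_\R Q(\omega+st)\frac{j\,ds}{j^2+s^2}\ \ge\ 0.\label{eq:cauchy}
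\end{align}
For a finite set $J$ of positive integers, put $X_w=e^{-|t\cdot w|+i\omega\cdot w}$ and
\begin{align*}
U_{J,w}(z)&=\log|1-X_w|+\sum_{j\in J}\frac{\Re X_w^j}{j},\\
U_J(z)&=\sum_{w\in B_1\setminus\{0\}}q_wU_{J,w}(z).
\end{align*}
Thus $U_{J,w}=-\sum_{j\notin J}\Re X_w^j/j$. It has a logarithmic singularity along $z^w=1$.

\begin{lemma}\label{lem:pot}
If $|J|\le\sqrt b$, then $U_J\le5\ell$ everywhere, and $U_J+2(|J|+1)\sum_{w\in B_1}|t\cdot w|$ is plurisubharmonic.
\end{lemma}
\begin{proof}
Let $\rho=e^{-\epsilon}$ with $\epsilon=b^{-2}$. For $|X|\le1$ we have $\rho|1-X|^2\le|1-\rho X|^2$. Also $(1-\rho^j)/j\le\epsilon$. Hence
\[
U_{J,w}\le(|J|+1)\epsilon-\sum_{j\notin J}\frac{\rho^j}{j}\Re X_w^j .
\]
By (\ref{eq:cauchy}), $\sum_{w\ne0}q_w\Re X_w^j=Q_j(t,j\omega)-2\ge-2$. So $U_J\le1-2\log(1-\rho)\le5\ell$.

For the second claim write $z^w=e^{a+i\vartheta}$. Then
\begin{multline*}
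U_{J,w}+(|J|+1)|a|=\log|1-z^w|+\max(-a,0)\\
+\sum_{j\in J}\Big(\frac{e^{-j|a|}\cos j\vartheta}{j}+|a|\Big).
\end{multline*}
Each term of the last sum is continuous and is harmonic off $a=0$. Across $a=0$ its normal derivative jumps by $2-2\cos j\vartheta\ge0$. So every term on the right is subharmonic in $z^w$. Multiply by $q_w\le2$ and sum over $w$.
\end{proof}

\subsubsection{The body and its local scales}
Let $Z$ be the zonotope $\gamma\sum_{w\in B_2}[-w,w]$, whose support function is
\[
h(t)=\gamma\sum_{w\in B_2}|t\cdot w| .
\]
Put $\Omega=2Z$. The \emph{depth} of $y$ is $\delta(y)=1-\|y\|_\Omega$, where $\|\cdot\|_\Omega$ is the norm with unit ball $\Omega$. Put
\[
Y=\{y\in\Z^d:\ \delta(y)\ge1/b\}.
\]
We have
\begin{equation}\label{eq:size}
h(e_i)\lesssim\ell^{2d+1}bH_i,\qquad\vol\Omega\lesssim\ell^{2d^2+d}\,b^{d+1}.
\end{equation}
Summing $|t_i|\le|t\cdot w|+|t\cdot(w+e_i)|$ over $w\in B_1$ gives
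\begin{equation}\label{eq:width}
\sum_{w\in B_2}|t\cdot w|\ge b\,|t_i|/2 .
\end{equation}
In particular $[-b,b]^d\subset Z$, so $\delta$ varies by at most $1/b$ on a unit cube. Comparing lattice points with unit cubes, we find that $|Y|$ has the order of $\vol\Omega$, and that
\begin{equation}\label{eq:layer}
\#\{y\in\Omega\cap\Z^d:\delta(y)\le a\}\lesssim a\vol\Omega\quad(a\ge1/b).
\end{equation}

Let $\psi$ be the barrier of $Z$ from Proposition \ref{prop:NN}. For $y\in Y$, let $x=x(y)$ minimize $\psi$ over the points of $y-Z$ that are interior to $Z$. Define
\[
\varphi(y)=e^{-\gamma\psi(x)},\qquad\lambda=\lambda(y)=\gamma\nabla\psi(x).
\]
Optimality of $x$ means that $\lambda\cdot(y-x)=h(\lambda)$. When $y$ is fixed, we write $\|\cdot\|$ for $\|\cdot\|_x$ and $\|\cdot\|_*$ for the dual norm. The convex function
\[
W(t)=h(t)+\max_{x'}\big(t\cdot x'-\gamma\psi(x')\big)
\]
is $b^3$-Lipschitz, and $W-2h$ is bounded above. Also
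\begin{equation}\label{eq:W0}
W(\lambda)=\lambda\cdot y+\log\varphi(y).
\end{equation}
Take $x'=x+u$ in the definition of $W$, and use $h(t)\ge t\cdot(y-x)$ and property 1). For all $\xi\in\R^d$ this gives
\begin{equation}\label{eq:W1}
W(\lambda+\xi)\ge W(\lambda)+\xi\cdot y+\max_{0\le s\le1/2}\big(s\|\xi\|_*-\gamma s^2\big).
\end{equation}

Let $A(a)=\{w\in B_1:|\lambda\cdot w|\le a\}$. Define $\tau=\tau(y)$ as the least of the numbers $1,2,4,\ldots$ with $|A(1/\tau)|\le\tau$. Then $\tau\le2|B_1|$ and $|A(2/\tau)|\ge\tau/2$. Informally, $\tau$ counts the directions that are tangent to the boundary near $y$.

\begin{lemma}\label{lem:geo}
For $y\in Y$ we have $\delta(y)\le2\nu\tau/b$ and $|\lambda_i|\le\nu$. Moreover,
\begin{gather}
\gamma\|w\|\lesssim|\lambda\cdot w|+1/\tau\qquad(w\in B_1),\label{eq:dikin}\\
b^{-3}|u|\le\|u\|\lesssim|u|/\gamma\qquad(u\in\R^d).\label{eq:norms}
\end{gather}
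\end{lemma}
\begin{proof}
By property 2), $\lambda\cdot y=\lambda\cdot x+h(\lambda)\ge2h(\lambda)-\gamma\nu$. Also $\lambda\cdot y\le2(1-\delta(y))h(\lambda)$. Hence
\[
\delta(y)\sum_{w\in B_2}|\lambda\cdot w|\le\nu/2 .
\]
Together with (\ref{eq:width}) and $\delta(y)\ge1/b$, this gives $|\lambda_i|\le\nu$. If $\tau\le b/2$, the sum is at least $b/(2\tau)$, and so $\delta(y)\le\nu\tau/b$. Otherwise $\delta(y)\le1\le2\tau/b$.

Let $\epsilon_u=\pm1$ satisfy $\epsilon_u\lambda\cdot u\ge0$. For $0\le n_u\le\gamma$, the point $x'=\sum_{u\in B_2}(\gamma-n_u)\epsilon_uu$ lies in $Z$, and $\lambda\cdot(x-x')\le\sum n_u|\lambda\cdot u|$. Apply (\ref{eq:cap}) to two such points and subtract. For any coefficients $|c_u|\le1$, this yields
\[
\gamma\Big\|\sum_{u\in B_2}c_uu\Big\|\le4\nu+4+\sum_{u\in B_2}|c_u|\,|\lambda\cdot u| .
\]
Take $A=A(2/\tau)$ and $c=\mathbf 1_{A+w}-\mathbf 1_A$. Then $\sum c_uu=|A|w$, so
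\[
\gamma|A|\,\|w\|\le4\nu+4+|A|\big(|\lambda\cdot w|+4/\tau\big).
\]
Since $|A|\ge\tau/2$, this proves (\ref{eq:dikin}). The case $w=e_i$ gives the upper bound in (\ref{eq:norms}). The lower bound follows from property 1), as $Z$ has diameter at most $b^3/2$.
\end{proof}

\subsubsection{Sublattices}
For each value of $\tau$ fix a prime $p=p_\tau\in[2\tau,4\tau]$. A sublattice $\Lambda\subset\Z^d$ of index $p_{\tau(y)}$ is \emph{good for $y$} if $\Lambda\cap A(1/\tau)=\{0\}$.

\begin{lemma}\label{lem:lattices}
For each $\tau$ there is a family of $O(\ell)$ sublattices of index $p_\tau$ that contains a good one for every $y\in Y$ with $\tau(y)=\tau$.
\end{lemma}
\begin{proof}
The set $A(1/\tau)$ contains no nonzero $pw$ with $w\in\Z^d$, since it would then contain the $p+1>\tau$ points $0,w,\ldots,pw$. So the kernel of a random nonzero linear form modulo $p$ is good with probability at least $1-\tau/p\ge1/2$. Since $|Y|\le b^{d+2}$, a union bound shows that $\lceil(d+3)\log_2b\rceil$ independent choices suffice.
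\end{proof}

In the next two lemmas we fix $y\in Y$, a sublattice $\Lambda$ that is good for $y$, and a nontrivial character $w\mapsto e^{i\theta\cdot w}$ of $\Z^d/\Lambda$. Extend $\|\cdot\|_*$ to a Hermitian norm on $\C^d$. By (\ref{eq:dikin}) and (\ref{eq:norms}), there is $c=c(d)\in(0,\frac12]$ such that $\|\zeta\|_*\le4c\gamma$ implies
\begin{equation}\label{eq:window}
|\zeta_i|\le1,\quad|\zeta\cdot w|\le\tfrac14\big(|\lambda\cdot w|+1/\tau\big)\quad(w\in B_1).
\end{equation}
Put $D_a=\{e^{\lambda+i\theta+\zeta}:\|\zeta\|_*\le ac\gamma\}$.

\begin{lemma}\label{lem:low}
There is a set $J$ with $|J|\lesssim\ell^d$ such that $U_J\ge-O(\ell^d)$ on $D_2$. Also $z^w\ne1$ on $D_4$ for all $w\in B_1\setminus\{0\}$.
\end{lemma}
\begin{proof}
Let $J$ consist of those $j\in\{1,\ldots,p\}$ for which $j\theta+s\lambda\in\mathcal T$ for some real $s$ with $|s|\le p$.

\textbf{Step 1: the size of $J$.} Split $A(2/\tau)$ into $O(\ell^d)$ cells, on each of which $w_i$ varies by at most $H_i/2$ and $\lambda\cdot w$ varies by at most $1/(2p)$. The largest cell $A'$ has $|A'|\gtrsim\tau/\ell^d$. Since $\Lambda$ is good, the points of $A'$ are distinct modulo $\Lambda$. For $j\in J$ and $w,w'\in A'$, the number $j\theta\cdot(w-w')$ is within $1$ of $2\pi\Z$. Therefore
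\[
\tfrac12|J|\,|A'|^2\le\sum_{j=1}^p\Big|\sum_{w\in A'}e^{ij\theta\cdot w}\Big|^2=p|A'| ,
\]
and $|J|\lesssim\ell^d$.

\textbf{Step 2: the center $z=e^{\lambda+i\theta}$.} Consider two distinct points of $B_1$ in the same orthant and the same coset of $\Lambda$. Their difference lies in $B_1\cap\Lambda$, so their values of $\lambda\cdot w$ differ by more than $1/\tau$. Hence every coset $\Gamma$ of $\Lambda$ satisfies
\begin{equation}\label{eq:sep}
\sum_{w\in B_1\cap\Gamma}e^{-p|\lambda\cdot w|}\lesssim1 .
\end{equation}
At the center $X_w\ne1$ for $w\in B_1\setminus\{0\}$, and
\[
-U_J\le\sum_{j\le p,\ j\notin J}\frac{Q_j(\lambda,j\theta)}{j}+\sum_{w\ne0}q_w\Big|\sum_{j>p}\frac{X_w^j}{j}\Big| .
\]
For $j\le p$ outside $J$, split the integral (\ref{eq:cauchy}) at $|s|=p$. On $|s|\le p$ use (\ref{eq:tail}), and on $|s|>p$ use $(j^2+s^2)^{-1}\le2(p^2+s^2)^{-1}$. This gives
\[
Q_j(\lambda,j\theta)/j\le b^{-10}+(2/p)\,Q_p(\lambda,j\theta).
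\]
The right side is nonnegative, and its sum over $1\le j\le p$ is $pb^{-10}+2\sum_{w\in\Lambda}q_we^{-p|\lambda\cdot w|}$. This is $O(1)$ by (\ref{eq:sep}).

For the other terms, summation by parts gives
\[
\Big|\sum_{j>p}X_w^j/j\Big|\le\frac{2e^{-p|\lambda\cdot w|}}{p\,|1-X_w|}.
\]
Let $\theta\cdot w\equiv2\pi a/p$ with $|a|\le p/2$. If $a\ne0$, then $p|1-X_w|\gtrsim|a|$. If $a=0$, then $|\lambda\cdot w|>1/\tau$, and so $p|1-X_w|\gtrsim1$. Summing over the cosets with (\ref{eq:sep}) gives $O(1+\log p)$. Thus $U_J\ge-O(\ell)$ at the center.

\textbf{Step 3: the window.} If $|\lambda\cdot w|>1/\tau$, then by (\ref{eq:window}) $t\cdot w$ has a constant nonzero sign on $D_4$. So $z^w\ne1$ there, and $U_{J,w}$ is pluriharmonic.

There are at most $\tau$ other nonzero $w\in B_1$, and none lies in $\Lambda$. For these $w$, the distance from $\theta\cdot w$ to $2\pi\Z$ is at least $2\pi/p$, while $|\zeta\cdot w|\le1/(2\tau)<2\pi/p$. Again $z^w\ne1$ on $D_4$. Moreover $|t\cdot w|\le3/(2\tau)$, and $j\le4\tau$ for $j\in J$. So $U_{J,w}$ differs by $O((|J|+1)/\tau)$ from the pluriharmonic function $\log|1-z^w|+\sum_{j\in J}\Re z^{jw}/j$.

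Consequently $U_J$ is within $O(\ell^d)$ of a pluriharmonic function on $D_4$. That function is at most $O(\ell^d)$ by Lemma \ref{lem:pot}, and at least $-O(\ell^d)$ at the center by Step 2. Harnack's inequality, applied on each complex line through $\zeta=0$, shows that it is at least $-O(\ell^d)$ on $D_2$.
\end{proof}

\subsubsection{Exact wave packets}
Define the window $g_y$ on $\Z^d$ by
\[
g_y(y+u)=\varphi(y)\,e^{-\lambda\cdot u-2\gamma\|u\|^2}\quad\text{if }\|u\|\le\tfrac14,
\]
and by $0$ otherwise. If $\|u\|\le\frac14$, then $x\pm u\in Z$, and so $y\pm u\in\Omega$. By the concavity of $\delta$ and Lemma \ref{lem:geo},
\begin{equation}\label{eq:supp}
0\le\delta\le2\delta(y)\le4\nu\tau/b\quad\text{on the support of }g_y .
\end{equation}

\begin{lemma}\label{lem:packet}
If $C_0$ is large enough, there is $F_\theta:\Z^d\to\C$, supported in $\Omega$, whose sum over every coset of $\Z w$ is zero for each $w\in B\setminus\{0\}$, and which satisfies
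\[
|F_\theta(y')-e^{-i\theta\cdot y'}g_y(y')|\le b^{-d-5}\varphi(y')\qquad(y'\in Y).
\]
\end{lemma}
\begin{proof}
Put $G(z)=\sum_{y'}e^{-i\theta\cdot y'}g_y(y')z^{y'}$. Write an arbitrary point as $z=e^{\lambda+i\theta+\zeta}$, and let $a=\|\Re\zeta\|_*$.

\textbf{Step 1: $G$ is small outside $D_1$.} We claim that for some $c_1=c_1(d)>0$,
\begin{equation}\label{eq:peak}
|G(z)|e^{-W(t)}\le b^{O(1)}e^{-c_1(\gamma+a)}\qquad(z\notin D_1).
\end{equation}
By (\ref{eq:W0}) and (\ref{eq:W1}), for each $s\in[0,\frac12]$ the left side is at most
\begin{equation}\label{eq:ratio}
e^{-(as-\gamma s^2)}\Big|\sum_{u\in\Z^d,\ \|u\|\le1/4}e^{\zeta\cdot u-2\gamma\|u\|^2}\Big| .
\end{equation}

\emph{Case 1: $a\ge c\gamma/2$.} Let $s_0=\min(a/(4\gamma),\frac14)\ge c/8$. The sum has $b^{O(1)}$ terms, each of modulus at most $e^{as_0-2\gamma s_0^2}$. With $s=2s_0$, the expression (\ref{eq:ratio}) is at most
\[
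b^{O(1)}e^{-(as_0-2\gamma s_0^2)}\le b^{O(1)}e^{-as_0/2}\le b^{O(1)}e^{-ca/16}.
\]

\emph{Case 2: $a<c\gamma/2$.} Take $s=a/(2\gamma)$, so that the first factor is $e^{-a^2/(4\gamma)}$. Extend the sum to all of $\Z^d$. For $\|u\|>\frac14$ we have $a\|u\|\le\gamma\|u\|^2$. So by (\ref{eq:norms}) the added terms contribute at most $b^{O(1)}e^{-\gamma/32}$. By Poisson summation, the full sum has modulus at most
\[
b^{O(1)}e^{a^2/(8\gamma)}\sum_{v\in\Z^d}e^{-\|\Im\zeta+2\pi v\|_*^2/(8\gamma)} .
\]
Since $z\notin D_1$, each norm in this series is at least $c\gamma/2$. Also $\|\cdot\|_*\gtrsim\gamma|\cdot|$ by (\ref{eq:norms}). So the series is $O(e^{-c^2\gamma/64})$. This proves (\ref{eq:peak}).

\textbf{Step 2: the correction.} Take $J$ from Lemma \ref{lem:low}, and assume $\gamma\ge2|J|+3$. By Lemma \ref{lem:pot} and the formula for $h$, the function
\[
\Psi=2U_J+2W(t)-4\|t\|_1+\sum_i\log|z_i|^2
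\]
is plurisubharmonic on $(\C^*)^d$. Its last term converts Lebesgue measure into $dt\,d\omega$.

Choose a smooth $\eta$ with $0\le\eta\le1$, equal to $1$ on $D_1$ and supported in $D_2$. On $D_2$ we have $|t|\lesssim1$, so by (\ref{eq:norms}) we may take $|\bar\partial\eta|\le b^{O(1)}$. Apply Proposition \ref{prop:H} to $G\,\bar\partial\eta$. On the right side use (\ref{eq:peak}) and Lemma \ref{lem:low}. On the left side use $(1+|z|^2)^2\lesssim e^{4\|t\|_1}$. We obtain $v$ with $\bar\partial v=G\,\bar\partial\eta$ and
\begin{equation}\label{eq:L2}
\int|v|^2e^{-2U_J-2W}\,dt\,d\omega\le e^{O(\ell^d)-2c_1\gamma}.
\end{equation}
The function $F=\eta G-v$ is holomorphic on $(\C^*)^d$. Let $F_\theta(y')$ be its Laurent coefficients.

Let $w\in B\setminus\{0\}$. Near a point with $z^w=1$ we have $\eta=0$ by Lemma \ref{lem:low}, so $F=-v$ there. Since $q_w\ge1$, the weight $e^{-2U_J}$ is locally at least a positive multiple of $|1-z^w|^{-2}$, which is not integrable. So (\ref{eq:L2}) forces $F$ to vanish on $\{z^w=1\}$.

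\textbf{Step 3: the coefficients.} We have $F-G=(\eta-1)G-v$. From (\ref{eq:peak}), (\ref{eq:L2}), $U_J\le5\ell$ and $a\gtrsim|t-\lambda|$, we get
\[
\int|F-G|^2e^{-2W}\,dt\,d\omega\le e^{O(\ell^d)-2c_1\gamma}.
\]
By Parseval's identity, each Laurent coefficient $\Delta(y')$ of $F-G$ satisfies
\[
|\Delta(y')|^2\int_{\R^d}e^{2(t\cdot y'-W(t))}\,dt\le e^{O(\ell^d)-2c_1\gamma}.
\]
If $y'\notin\Omega$, then $t\cdot y'>2h(t)$ on an open cone, and the integral diverges. So $F_\theta$ is supported in $\Omega$. For a Laurent polynomial, vanishing on $\{z^w=1\}$ is equivalent to the vanishing of all coefficient sums over cosets of $\Z w$ (compare \cite{HT}).

If $y'\in Y$, then by (\ref{eq:W0}) the function $t\cdot y'-W(t)$ equals $-\log\varphi(y')$ at $t=\lambda(y')$. It is $2b^3$-Lipschitz, so the integral is at least $b^{-O(1)}\varphi(y')^{-2}$. Hence
\[
|\Delta(y')|\le e^{O(\ell^d)-c_1\gamma}\varphi(y').
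\]
The claim follows on choosing $C_0$ large.
\end{proof}

\subsubsection{Assembly}
The packets are now added together.

\begin{theorem}\label{thm:upper}
Let $d\ge2$ and $b=H_1\cdots H_d\ge2$. There is a ghost $f:\Z^d\to\R$ for all directions in $B$ that has at most
\[
C\,b^d(\log b)^{2d^2+d+2}
\]
negative entries. It is supported in the box $|y_i|\le CbH_i(\log b)^{2d+1}$. Here $C$ depends only on $d$.
\end{theorem}
\begin{proof}
For bounded $b$, take the coefficients of $\prod_{w\in B\setminus\{0\}}(1-z^w)$. Now let $b$ be large.

For each $\tau$, let $\mathcal L_\tau$ be the set of lattice points with $0\le\delta\le4\nu\tau/b$. For each $\Lambda$ in the family of Lemma \ref{lem:lattices}, fix a coset $o_\Lambda+\Lambda$ that contains at most $|\mathcal L_\tau|/p_\tau$ points of $\mathcal L_\tau$. (Families for different $\tau$ are treated separately.) Let $S$ be the union of all the sets $\mathcal L_\tau\cap(o_\Lambda+\Lambda)$ and of $(\Omega\cap\Z^d)\setminus Y$.

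There are $O(\ell^2)$ sets in this union. By (\ref{eq:layer}), each has $O(\vol\Omega/b)$ points. So (\ref{eq:size}) gives
\[
|S|\lesssim\ell^2\vol\Omega/b\lesssim b^d\ell^{2d^2+d+2}.
\]
In particular $Y\setminus S$ is not empty.

For $y\in Y$, choose a good $\Lambda$ from the family for $\tau(y)$, and put
\[
f_y=-\Re\sum_{\theta}e^{i\theta\cdot o_\Lambda}F_\theta ,
\]
where $\theta$ runs over the $p-1$ nontrivial characters of $\Z^d/\Lambda$. By Lemma \ref{lem:packet}, $f_y$ is supported in $\Omega$ and has zero line sums in all directions of $B$. Since $p\le b^2$, on $Y$ we have
\[
\big|f_y-g_y\,(1-p\mathbf 1_{o_\Lambda+\Lambda})\big|\le b^{-d-3}\varphi .
\]
By (\ref{eq:supp}), $g_y\mathbf 1_{o_\Lambda+\Lambda}$ vanishes outside $S$.

Put $f=\sum_{y\in Y}f_y$. At a point $y'\in Y\setminus S$ every $g_y$ is nonnegative, and $g_{y'}(y')=\varphi(y')$. Therefore
\[
f(y')\ge\big(1-|Y|b^{-d-3}\big)\varphi(y')>0 .
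\]
So $f\ne0$, and all its negative entries lie in $S$. The bound on the support follows from (\ref{eq:size}).
\end{proof}

\subsection{The sharp exponent}
The two bounds combine as follows.

\begin{theorem}\label{thm:main}
Fix $d\ge2$, and let $k=H^{d-1}\to\infty$. Put $c_2=\frac18$, and $c_d=\frac12(2^d-1)^{-d}$ for $d\ge3$. There is $C=C(d)$ with the following properties.
\begin{enumerate}
\item For all $n$, $\sigma(\Phi_d(n,k))\ge(c_d-o(1))k^d$.
\item For all $n\ge CHk(\log k)^{2d+1}$,
\[
\sigma(\Phi_d(n,k))\le Ck^d(\log k)^{2d^2+d+2}.
\]
\item For all primes $n>k$, $\sigma(E(n,k))\le Ck^2(\log k)^{12}$. If $n>(8k)^{k^2/4}$, then also $\sigma(E(n,k))\ge(\frac18-o(1))k^2$.
\end{enumerate}
\end{theorem}
\begin{proof}
We use Lemma \ref{lem:null} throughout.

1) The set $K_H$ is balanced, so Theorem \ref{thm:lower} applies. For $d=2$, take the basis $(0,1),(-1,0)$. The type of $(-a,1)$ is then decided by the parity of $a$, and (\ref{eq:kappa}) gives the constant $\frac18$.

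2) Apply Theorem \ref{thm:upper} with $H_1=\cdots=H_{d-1}=H$ and $H_d=1$, so that $b=k$ and $K_H\subset B$. On the support of the ghost, all coordinates of all symbols $x+ya$ are $O(Hk(\log k)^{2d+1})$. A translation in $x$ moves the support into the retained cells.

3) If $n$ satisfies the hypothesis of 2) for $d=2$, the upper bound follows because $\Phi_2(n,k)$ is a column submatrix of $E(n,k)$. Otherwise $n\lesssim k^2(\log k)^5$, and the null vector $\mathbf 1_{y=0}-\mathbf 1_{y=1}$ has only $n$ negative entries.

For the lower bound, suppose a nonzero null vector has $s\le k^2/8$ negative entries. Then $n>(8k)^{2s}$. By the pigeonhole principle, some nonzero multiplier modulo $n$ moves all $2s$ coordinates of the negative cells into $[-n/(8k),n/(8k)]$. Such a dilation preserves the null space.

Each positive cell shares its symbol $x$ with a negative cell, and its symbol $x+y$ with a negative cell. So every cell of the support has an integer representative with $|x|\le n/(8k)$ and $|y|\le3n/(8k)$. Then $|x+ay|<n/2$ for $0\le a<k$, and congruent symbols are equal. The null vector is therefore a ghost in $\Z^2$, and the bound of 1) applies.
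\end{proof}

\noindent{\bf Remark 1:} For $d=2$, the ratio $m^2/M$ has order $k^3$. In the range of 2), the recovery order of $\Phi_2(n,k)$ is thus $(m^2/M)^{2/3+o(1)}$. The coherence guarantee of \cite{NJS}, for Euler Square matrices of comparable size, has order $(m^2/M)^{1/2}$.

\noindent{\bf Remark 2:} For the smallest $n$ allowed in 2), we have $m=k^{d+1+o(1)}$ and $M/m\to\infty$. The recovery order is then $m^{d/(d+1)+o(1)}$, whereas coherence certifies only $m^{1/(d+1)+o(1)}$.

\section{Comparison with existing results}\label{sec:4}
Table \ref{tab} lists bounds on the least number of negative entries of a ghost for $k$ lattice directions in $\Z^d$. The results of \cite{AL,quad} are stated for ghosts with values $\pm1$. The upper bounds concern short directions such as $K_H$. Our lower bound concerns all balanced sets.

\begin{table}[h]
\centering
\caption{Least number of negative entries of a ghost}\label{tab}
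\begin{tabular}{|l|c|c|}
\hline
Source & Lower bound & Upper bound\\ \hline
R\'enyi, Heppes \cite{Renyi,Heppes} & $k$ & \\
Alpers, Larman \cite{AL} & $k+1$ ($d=2$, $k>6$) & $O(k^{d+1+\varepsilon})$\\
Preprint \cite{quad} & $ck^2$ & \\
Theorems \ref{thm:lower} and \ref{thm:upper} & $c_dk^d$ & $k^d(\log k)^{O(1)}$\\ \hline
\end{tabular}
\end{table}

The exponent $d+1$ is the point at which a box has more cells than measured lines, so that a null vector exists by counting. The ghost of Theorem \ref{thm:upper} still occupies a region of about that size. The gain comes from confining its negative entries to a fraction $k^{-1+o(1)}$ of the region. In particular, the exponent $2$ of \cite{quad} cannot be improved for nonnegative signals in the plane. Some condition like balance is needed in Theorem \ref{thm:lower}, since coplanar directions may have a planar ghost with $k^{2+o(1)}$ negative entries.

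Expander matrices \cite{GUV,BGIKS} and the matrices of \cite{BDFKK,KM} recover signed signals and tolerate noise. Theorem \ref{thm:main} makes neither claim. It identifies the actual limit of exact nonnegative recovery when the measurements are line sums.

\section{Discrete tomography using rational directions}\label{sec:5}
The X-ray of a probability distribution on $\R^d$ in the direction $w$ is its image in $\R^d/\R w$. Let $k_d(s)$ be the least number with the following property: for every balanced $K\subset\Z^d$ with $|K|\ge k_d(s)$, every distribution supported on at most $s$ points is determined, among all probability distributions, by its X-rays in the directions of $K$. R\'enyi and Heppes proved $k_d(s)\le s+1$.

\begin{corollary}
For each $d\ge2$ there is $C$ such that, for all large $s$,
\[
s^{1/d}(\log s)^{-C}\le k_d(s)\le Cs^{1/d}.
\]
\end{corollary}
\begin{proof}
Let $\mu$ be supported on at most $s$ points, and let $\mu'\ne\mu$ have the same X-rays. Two directions already confine $\mu'$ to a finite set. So $\mu'-\mu$ is a ghost with at most $s$ negative entries, and Theorem \ref{thm:lower} gives $|K|\lesssim s^{1/d}$.

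Conversely, take the largest $H$ for which the bound of Theorem \ref{thm:upper}, with $b=H^{d-1}$, is at most $s$. Then $|K_H|\ge s^{1/d}(\log s)^{-C}$. Let $f$ be the resulting ghost for $K_H$, and let $\mu$ be uniform on the points where $f<0$. For small $\epsilon>0$, $\mu+\epsilon f$ is another probability distribution with the same X-rays.
\end{proof}

The same exponent governs the linear programming relaxation of binary tomography, in which each pixel ranges over $[0,1]$. By Theorem \ref{thm:lower}, for balanced directions the relaxation returns every binary image with at most $(c_d-o(1))k^d$ ones, where now $c_d=\frac12(2^d-1)^{-d}$ for all $d$. For the directions $K_H$ it fails on the image $\mathbf 1_{f<0}$, which has $k^{d+o(1)}$ ones, because $\mathbf 1_{f<0}+\epsilon f$ is also feasible.

\section{Concluding Remarks}\label{sec:6}
The nonnegative recovery order of the matrices $\Phi_d(n,k)$ is $k^{d+o(1)}$ once $n\ge CHk(\log k)^{2d+1}$, although their coherence is $1/k$ in every dimension. The same bounds give the exponent in the problem of R\'enyi and Heppes for balanced rational directions.

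Three questions remain. We do not know whether the logarithmic factors are needed. For the cyclic matrix $E(n,k)$, we have not proved the quadratic guarantee when $n$ is polynomial in $k$. Finally, the ghosts constructed here have many positive entries, so the least \emph{total} support of a ghost for balanced directions is only known to lie between the orders $k^d$ and $k^{d+1+o(1)}$.

\end{document}
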